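# Resilience Beyond Independent Client Unavailability: Sharp Convergence Rates for FedSWE

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSWE (Xiang et al., 2026) trains a federated model with intermittently available clients and stores no past gradients. Its known guarantee requires independent availability and bounded gradient dissimilarity, and the proven constants grow exponentially with the length of the availability window. We remove all three restrictions without changing the algorithm. Availability may be correlated and may react to the entire training history, provided each client's expected waiting time is at most $H$. With $m$ clients, $s$ local steps, server weight $k\ge m$ and dissimilarity $\zeta$, the mean squared gradient norm over $T$ rounds is
$$O\Big(\sqrt{\tfrac{HL\Delta\sigma^2}{msT}}+\big(\tfrac{HL\Delta\zeta}{T}\big)^{2/3}+\tfrac{HL\Delta}{T}\Big).$$
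The first term is optimal among all algorithms, and we prove that FedSWE cannot avoid the second. We also find the exact order of the second term in $k$. In the same model, methods that average the clients' latest stored gradients can fail to converge. The main tool is a sharp inequality for averaging through a server, valid for every sequence of participating sets.

## 1. Introduction

Clients in federated learning come and go on schedules that the server neither knows nor controls. Averaging only the updates that happen to arrive favors the clients that appear most often. Xiang et al. (2026) correct this bias with FedSWE. A returning client scales its update by the length of its absence, and the server mixes the reported models with its own, to which it gives weight $k$.

Their main theorem assumes that availability is independent across clients and rounds, with probabilities averaging at least $\delta$ over each window of $P$ rounds. Write $H\asymp P+1/\delta$, and let $\gamma$ be the effective step size. For the recommended choice $k=\Theta(m)$, the theorem bounds the mean squared gradient norm by a multiple of
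$$
\frac{\Delta}{\gamma T}+\delta_{\max}H\cdot\frac{\gamma LH\sigma^2}{ms}+\frac{P}{(1-\rho_k)^2}\,(\gamma LH)^2(\zeta^2+\sigma^2). \tag{1}
$$
Here $\delta_{\max}$ is the largest availability probability and $1-\rho_k$ is a spectral gap. For $P>1$, their lower bound on this gap is smaller than $(m+k)^{-4P+2}$. At the scale of their experiments, $m=k=P=100$, it is below $10^{-915}$.

They ask whether this bound can be improved. They also conjecture that independence and integrality of $k$ are unnecessary, and they leave the best $k$ undetermined. This paper addresses all four points.

**Contributions.**

- Section 4 shows that averaging stored gradients, as in MIFA and FedSUM, leaves an error of order $\sigma^2$ when availability reacts to past samples. This holds for every step size and horizon.
- Section 6.2 proves $1-\rho_k\ge \frac{k^2}{4(m+k)^2}\big(1-(1-\delta)^P\big)$ and shows that each of the two factors is needed. In the example above, with $\delta=1/4$, the gap exceeds $0.06$.
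- Section 6.4 proves the main theorem for every real $k>0$ under history-dependent availability. For $k=\Theta(m)$ it deletes the factors $\delta_{\max}H$ and $P/(1-\rho_k)^2$ from (1). It also gives an $O(T^{-1/2})$ rate with no dissimilarity assumption. In the original availability model, letting clients report less often removes $P$ from the leading term.
- Section 6.5 proves a matching lower bound on the heterogeneity term. It identifies $k\asymp m$ as the smallest server weight that attains the best worst-case rate.

## 2. Related Work

### 2.1 Dynamic client availability

FedSWE extends FedAWE (Xiang et al., 2024), which treats $k=0$ and $P=1$. Another family of methods reuses the latest gradient of each absent client. It includes MIFA (Gu et al., 2021) and FedSUM (You and Pu, 2025).

For participation independent of the samples, FedSUM has leading term $\sqrt{(1+\tau_{\rm avg})L\Delta\sigma^2/(msT)}$, where $\tau_{\rm avg}$ is the time average of the largest delay among the clients. In the model of Xiang et al. (2026), $\tau_{\rm avg}$ can be of order $P$ or $(\log m)/\delta$. Corollary 10 replaces it by $1/\delta$. Theorem 8 also covers availability under which FedSUM does not converge.

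### 2.2 Asynchronous optimization and gossip

Malenia SGD (Tyurin and Richtárik, 2023; Tyurin, 2024) freezes the model until it has heard from every client, and is near-optimal for prescribed computation schedules. Like FedSUM, it has no $T^{-2/3}$ heterogeneity term. Theorem 11 shows that no analysis of FedSWE can remove that term. Our results thus concern what FedSWE achieves, and we claim no new minimax rate over all algorithms.

The closest mixing result is Lemma 5 of Nedić et al. (2009). If every client appears in a window, it gives a gap of $1/(2(m+k)^3)$. Lemma 3 gives $k^2/(4(m+k)^2)$, a constant for $k\ge m$, and allows missing clients.

Our proof of Lemma 3 borrows one-dimensional potential functions from Skorokhod embedding (Chacon and Walsh, 1976). The auxiliary sequences modify the one in Xiang et al. (2026). The idea of aligning quadratic objectives with a slowly mixing mode, used in Theorem 11, appears in Koloskova et al. (2020).

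**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. For random vectors $v^t$, let $\|v\|_{\rm av}^2=\frac1T\sum_{t<T}\mathbb E\|v^t\|^2$. For a family $v_i^t$ indexed by clients, $\|v_i\|_{\rm av}^2$ also averages over $i\in[m]$.

## 3. Problem Formulation

A server and $m$ clients minimize
$$F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}\,\ell_i(x;\xi),\qquad x\in\mathbb R^d.$$
They start from a point $x^0$ with $F(x^0)-\inf F\le\Delta$, where $\Delta>0$.

Let $\mathcal A^t$ be the set of clients available in round $t\ge0$. Let $\mathcal F^t$ be the history before round $t$, including all earlier samples and availability sets, and put $\mathcal G^t=\mathcal F^t\vee\sigma(\mathcal A^t)$. The samples drawn in round $t$ are independent of one another and of $\mathcal G^t$. The waiting time of client $i$ is
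$$R_i^t=\min\{r\ge1: i\in\mathcal A^{t+r-1}\}.$$

**Assumption 1.** There is $H\ge1$ such that $\mathbb E[R_i^t\mid\mathcal F^t]\le H$ almost surely for all $i$ and $t$.

This allows unbounded absences and arbitrary correlation. It also allows an adversary who chooses $\mathcal A^t$ after seeing all earlier models and samples.

To compare with Xiang et al. (2026), let $p_i^t=\mathbb P(i\in\mathcal A^t\mid\mathcal F^t)$ and consider the condition
$$
\sum_{t=jP}^{(j+1)P-1}p_i^t\ge\delta P\quad\text{almost surely, for all } i\in[m],\ j\ge0. \tag{2}
$$
Their model is the special case of (2) with independence across clients and rounds.

**Lemma 1.** Under (2), the expected number of rounds from $t$ until client $i$ has been available $n$ times, given $\mathcal F^t$, is at most $2(P-1)+n/\delta$. In particular, Assumption 1 holds with $H=2(P-1)+1/\delta$.

**Remark.** The conditioning in (2) cannot simply be dropped. A client that is present forever with probability $\delta$, and absent forever otherwise, satisfies the unconditional version. With probability $1-\delta$, its objective is never observed.

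## 4. History-Dependent Availability May Bias Stored Gradients

Let $h_i^t$ be the latest stochastic gradient computed by client $i$ in rounds $0,\dots,t$, evaluated at the server model of the round in which it was computed. With one local step, MIFA and FedSUM use the update
$$
x^{t+1}=x^t-\frac{\gamma}{m}\sum_{i=1}^mh_i^t. \tag{3}
$$

**Example.** Let $\ell_i(x;\xi)=x^2/2+\xi x$ for all $i$, with $\xi$ uniform on $\{-\sigma,\sigma\}$, and let $x^0=-\sigma$. A client that draws $+\sigma$ skips the next round. At all other times it is available. Assumption 1 holds with $H=2$.

**Proposition 2.** In this example, (3) satisfies $\|\nabla F(x)\|_{\rm av}^2\ge\sigma^2/1024$ for every $m\ge1$, $\gamma>0$ and $T\ge4$.

The cause is that (3) weights a sample by the absence that follows it, which the sample can influence. FedSWE weights a sample by the absence that precedes it.

## 5. The FedSWE Algorithm

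We recall the algorithm of Xiang et al. (2026), allowing any real $k>0$. Let $\tau_i(t)$ be the last round before $t$ in which client $i$ was available, or $-1$ if there is none. Write $a_i^t=t-\tau_i(t)$.

**Algorithm 1 (FedSWE).** Set $x_i^0=x^0$ for all $i$. In round $t$:

1. Each $i\in\mathcal A^t$ runs $s$ SGD steps of size $\eta_l$ from $x_i^t$, reaching $x_i^{(t,s)}$. It reports $x_i^{t\dagger}=x_i^t-\eta_ga_i^t\big(x_i^t-x_i^{(t,s)}\big)$.
2. The server sets $x^{t+1}=\big(kx^t+\sum_{i\in\mathcal A^t}x_i^{t\dagger}\big)/(k+|\mathcal A^t|)$.
3. Each $i\in\mathcal A^t$ sets $x_i^{t+1}=x^{t+1}$. The other clients keep their models.

Throughout, we write
$$
M=m+k,\quad \kappa=\Big(\frac Mk\Big)^2,\quad \eta=\eta_l\eta_gs,\quad\gamma=\frac{m}{M}\eta,\quad\theta=\gamma\kappa HL,\quad\alpha=\eta_l(s-1)L.
$$
Note that $\kappa\le4$ when $k\ge m$. The mean model is $\bar x^t=(kx^t+\sum_ix_i^t)/M$.

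## 6. Convergence Analysis

### 6.1 Assumptions

**Assumption 2.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3.** Each $\nabla\ell_i(x;\xi)$ has mean $\nabla F_i(x)$ and variance at most $\sigma^2$.

We measure heterogeneity by any $\beta,\zeta\ge0$ and $\lambda\in[0,2L]$ such that, for all $x$,
$$
\frac1m\sum_{i=1}^m\|\nabla F_i(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2+\lambda^2\|x-x^0\|^2. \tag{4}
$$
Put $b=\sqrt{1+\beta^2}$. Xiang et al. (2026) assume (4) with $\lambda=0$.

With $\lambda$ free, (4) is no restriction. If $\zeta_0^2$ is its left side at $x^0$, then Assumption 2 gives (4) with $\beta=0$, $\zeta^2=2\zeta_0^2$ and $\lambda^2=2L^2$.

### 6.2 Information Mixing

An *array* is a tuple $Y=(y_0,y_1,\dots,y_m)$ of vectors. The server entry has weight $w_0=k$, and each client entry has weight $w_i=1$. With $\bar y=\frac1M\sum_iw_iy_i$, define
$$
\|Y\|_k^2=\sum_{i=0}^mw_i\|y_i\|^2,\qquad\|Y\|_\circ^2=\sum_{i=0}^mw_i\|y_i-\bar y\|^2,\qquad Q(Y)=\sum_{i=1}^m\|y_i-y_0\|^2.
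$$
The mean minimizes the weighted sum of squared distances, so $\|Y\|_\circ^2\le\min\{Q(Y),\|Y\|_k^2\}$.

Let $W^t$ replace the entries indexed by $\{0\}\cup\mathcal A^t$ with their weighted mean. This is an orthogonal projection for $\|\cdot\|_k$, and it preserves $\bar y$. Hence
$$
\|Y\|_\circ^2-\|W^tY\|_\circ^2=\|Y\|_k^2-\|W^tY\|_k^2=\|Y-W^tY\|_k^2. \tag{5}
$$

**Lemma 3 (Mixing inequality).** Let $\mathcal A^0,\dots,\mathcal A^{q-1}$ be arbitrary sets with union $S$, and let $Y^{t+1}=W^tY^t$. Then
$$
\sum_{i\in S}\|y_i^0-y_0^0\|^2\le4\kappa\big(\|Y^0\|_\circ^2-\|Y^q\|_\circ^2\big).
$$

The number of rounds $q$ does not enter. The proof, in Appendix B, shows that moving the server entry a distance $r$ costs at least $k^2r^2/(4M)$ of $\|Y\|_\circ^2$, however small the individual moves are.

The spectral quantity $\rho_k$ in (1) is the least number such that $\mathbb E\|W^{(j+1)P-1}\cdots W^{jP}Y\|_\circ^2\le\rho_k\|Y\|_\circ^2$ for all $j$ and all deterministic $Y$.

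**Corollary 4 (Spectral gap).** Suppose that (2) holds and the sets $\mathcal A^t$ are independent across rounds. Then
$$1-\rho_k\ge\frac{1-(1-\delta)^P}{4\kappa}.$$
For all $P$ and $\delta$, some such process has $1-\rho_k=1-(1-\delta)^P$. For $k\ge1$, $P\ge m$ and $\delta=1/P$, some deterministic schedule has $1-\rho_k\le24/\kappa$.

### 6.3 Auxiliary Sequences

Let $\hat g_i(x)=(x-x^{(s)})/(\eta_ls)$, where $x^{(s)}$ results from $s$ local steps of client $i$ started at $x$. Let $g_i(x)=\mathbb E\hat g_i(x)$.

**Lemma 5 (Local updates).** If $\alpha\le1/2$, then
$$
\mathbb E\|\hat g_i(x)-g_i(x)\|^2\le\frac{4\sigma^2}s,\qquad\|g_i(x)-\nabla F_i(x)\|\le2\alpha\Big(\|\nabla F_i(x)\|+\frac\sigma{\sqrt s}\Big).
$$

Define arrays $\mathbf g^t,\mathbf u^t,\mathbf n^t,\mathbf e^t$ with server entry zero and client entries
$$
g_i^t=g_i(x_i^t),\quad u_i^t=\mathbb 1_{\{i\in\mathcal A^t\}}a_i^tg_i^t,\quad n_i^t=\mathbb 1_{\{i\in\mathcal A^t\}}a_i^t\big(\hat g_i(x_i^t)-g_i^t\big),\quad e_i^t=(a_i^t-1)g_i^t.
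$$
Thus $e_i^t$ is the update that client $i$ still owes. Since $a_i^t$ is fixed before the samples of round $t$ are drawn, $\mathbb E[\mathbf n^t\mid\mathcal G^t]=0$.

With $X^t=(x^t,x_1^t,\dots,x_m^t)$, Algorithm 1 gives
$$
X^{t+1}=W^t(X^t-\eta\mathbf u^t-\eta\mathbf n^t),\qquad\mathbf e^{t+1}=\mathbf e^t+\mathbf g^t-\mathbf u^t.
$$
Also $W^t\mathbf e^{t+1}=\mathbf e^{t+1}$, because $\mathbf e^{t+1}$ vanishes on $\{0\}\cup\mathcal A^t$.

**Definition.** The auxiliary array is $Z^t=X^t-\gamma\mathbf e^t$. The auxiliary model is $z^t=\bar x^t-\frac\gamma m\sum_ie_i^t$.

Put $v^t=\frac1m\sum_ig_i^t$ and $\nu^t=\frac1m\sum_in_i^t$. The identities above yield
$$
Z^{t+1}=W^t\Big(Z^t-\gamma\mathbf g^t-\frac{\gamma k}m\mathbf u^t-\eta\mathbf n^t\Big),\qquad z^{t+1}=z^t-\gamma(v^t+\nu^t),\qquad z^0=x^0. \tag{6}
$$
Using $\gamma$ rather than $\eta$ in $Z^t$ keeps the bounds uniform as $k$ grows.

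The next lemma controls absences that are correlated with the gradients.

**Lemma 6 (Unavailability statistics).** Fix $i$. Let $f^t\ge0$ be $\mathcal F^t$-measurable, with $f^{t+1}=f^t$ whenever $i\notin\mathcal A^t$. Put $\Sigma=\mathbb E\sum_{t<T}f^t$. Under Assumption 1,
$$
\mathbb E\sum_{t<T}\mathbb 1_{\{i\in\mathcal A^t\}}a_i^tf^t\le\Sigma,\quad\ \mathbb E\sum_{t<T}\mathbb 1_{\{i\in\mathcal A^t\}}(a_i^t)^2f^t\le2H\Sigma,\quad\ \mathbb E\sum_{t<T}(a_i^t)^2f^t\le2H^2\Sigma.
$$

Given $\mathcal G^t$, the vectors $n_i^t$ are independent and centered. So Lemma 5 and Lemma 6 with $f^t=1$ give
$$
\|\nu\|_{\rm av}^2\le\frac{8H\sigma^2}{ms}. \tag{7}
$$

**Proposition 7 (Consensus and approximation errors).** Suppose that Assumptions 1–3 hold and $\alpha\le1/2$. Then $\|x_i-z\|_{\rm av}$, $\|x-z\|_{\rm av}$ and $\|\bar x-z\|_{\rm av}$ are all at most
$$\mathsf C:=\gamma\kappa H\Big(201\,\|g_i\|_{\rm av}+\frac{23\sigma}{\sqrt{ms}}\Big).$$

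### 6.4 Main Convergence Results

**Theorem 8 (Convergence error).** Suppose that Assumptions 1–3 hold and $k>0$. Let $\beta,\zeta,\lambda$ satisfy (4), and choose the learning rates so that
$$
(804\,\theta+4\alpha)(b+\lambda\gamma T)\le\tfrac13. \tag{8}
$$
Then
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|^2\lesssim\frac\Delta{\gamma T}+\frac{\gamma LH\sigma^2}{ms}+(\gamma\kappa HL)^2\Big(\zeta^2+\frac{\sigma^2}{ms}\Big)+\alpha^2\Big(\zeta^2+\frac{\sigma^2}s\Big). \tag{9}
$$
The same bound holds for the mean model $\bar x^t$ and for the scaled consensus error $L^2\|x_i-x\|_{\rm av}^2$.

**Corollary 9 (Convergence rate).** Under Assumptions 1–3, for every $T\ge1$ and $k>0$ there are learning rates such that
$$
\|\nabla F(x)\|_{\rm av}^2\lesssim\sqrt{\frac{HL\Delta\sigma^2}{msT}}+\Big(\frac{\kappa HL\Delta}T\Big)^{2/3}\Big(\zeta^2+\frac{\sigma^2}{ms}\Big)^{1/3}+\frac{b\kappa HL\Delta}T+\Delta\sqrt{\frac{\kappa HL\lambda}T}. \tag{10}
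$$
For $k\ge m$, both $\kappa$ and the $\sigma^2/(ms)$ in the second term can be deleted.

**Remark (Comparison with (1)).** Let $k=\Theta(m)$ and $\lambda=0$, and take $\eta_g\ge1$ as Xiang et al. (2026) do. Then $\alpha\lesssim\gamma L$, so (9) implies (1) without the factors $\delta_{\max}H$ and $P/(1-\rho_k)^2$. The admissible $\gamma$ grows by a factor of order $\sqrt P/(1-\rho_k)$. For $k\ll m$, the factor $\kappa$ is a worst-case value, and particular availability processes may mix faster.

When availability does not depend on the samples, the window length can be removed from the leading term. In *pooled FedSWE*, a client still takes $s$ local steps whenever it is available. It continues the same local run across these rounds and exchanges models only on every $n$-th one. Its multiplier $a_i^t$ counts the rounds since its last report. This uses the same amount of computation and fewer messages.

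**Corollary 10 (Pooled reports).** Suppose that Assumptions 2 and 3 hold, along with (2) and with (4) for $\lambda=0$. Let the sets $\mathcal A^t$ be independent across rounds and independent of the samples. For $k\ge m$, $n=\lceil\delta P\rceil$ and suitable learning rates, pooled FedSWE satisfies
$$
\|\nabla F(x)\|_{\rm av}^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{\delta msT}}+\Big(\frac{(P+1/\delta)L\Delta\zeta}T\Big)^{2/3}+\frac{b(P+1/\delta)L\Delta}T.
$$

**Remark (Optimal linear speedup).** Theorem 3 of Arjevani et al. (2023) states the following, for absolute constants $c,c'$ and sufficiently large dimension. For $\epsilon\le c'\sqrt{L\Delta}$, there is a distribution over $L$-smooth objectives with initial gap at most $\Delta$ and oracle variance at most $\sigma^2$, on which every randomized algorithm needs $cL\Delta\sigma^2/\epsilon^4$ queries to reach $\mathbb E\|\nabla F\|\le\epsilon$.

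Give every client this objective, and make each available independently with probability $\delta$, where $\delta msT\ge1$. Then (2) holds for every $P$, and Assumption 1 holds with $H=1/\delta$. With probability at least $1/2$, the availability sets allow at most $2\delta msT$ queries. Conditioning on this event shows that every algorithm has
$$\mathbb E\|\nabla F\|^2\gtrsim\min\Big\{L\Delta,\sqrt{L\Delta\sigma^2/(\delta msT)}\Big\}.$$
So the first terms in Corollaries 9 and 10 are optimal in their respective models.

### 6.5 The Role of $k$

The bound (10) improves with $k$ until $k\asymp m$ and is then flat up to constants. The next theorem shows that the worst-case error behaves in the same way.

**Theorem 11 (Lower bound for FedSWE).** Let $n\ge2$ divide $m$, with $kn\ge m$. Let $H=2nh$ for an integer $h\ge1$, and let $T\ge9\kappa H$. For all $L,\Delta,\zeta>0$, all $s$, and all learning rates with $\alpha\le1/2$, there is a one-dimensional quadratic instance with $\sigma=\beta=\lambda=0$ on which
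$$
\|\nabla F(x)\|_{\rm av}^2\gtrsim\min\Big\{L\Delta,\ \zeta^2,\ \Big(\frac{\kappa HL\Delta\zeta}T\Big)^{2/3}\Big\}.
$$
Its schedule is deterministic. It satisfies Assumption 1, and it satisfies (2) with $P=H/2$ and $\delta=1/P$.

The choice $n=m$ covers every $k\ge1$. For even $m$, the choice $n=2$ covers every $k\ge m/2$.

Combine Theorem 11 with Corollary 9 and the last remark. For these parameters, with $\beta=\lambda=0$, $\zeta>0$ and $T$ large, the worst-case error of the server model under the best learning rates with $\alpha\le 1/2$ is
$$
\Theta\bigg(\sqrt{\frac{HL\Delta\sigma^2}{msT}}+\Big(1+\frac mk\Big)^{4/3}\Big(\frac{HL\Delta\zeta}T\Big)^{2/3}\bigg).
$$
For $k\ge m$, this holds once $T\gtrsim H\max\{1,\ L\Delta/\zeta^2,\ \zeta/\sqrt{L\Delta},\ \sigma^2/(msL\Delta)\}$.

Thus $k\ll m$ is provably harmful in the worst case. A larger $k$ does no harm provided $\eta_g$ is scaled with $M/m$, which keeps $\gamma$ fixed.

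## 7. Conclusion

FedSWE converges under history-dependent availability, for every real $k>0$, with polynomial constants and without a dissimilarity assumption. The noise term in its rate is optimal among all algorithms. The $\zeta$ term is tight for its server model, including the dependence on $k$. We have not shown that the remaining terms in (10) are tight.

# Appendices

All second moments below are finite. This follows by induction on $t$ from $a_i^t\le t+1$ and Assumptions 2 and 3.

## A. Availability and Local Updates

**Proof of Lemma 1.** Let $R$ be the number of rounds in question, so that $\{R>j\}\in\mathcal F^{t+j}$. In any interval of rounds, all but at most $2(P-1)$ lie in windows contained in that interval. Hence, for every $r$,
$$
n\ge\mathbb E\Big[\sum_{j<R\wedge r}\mathbb 1_{\{i\in\mathcal A^{t+j}\}}\,\Big|\,\mathcal F^t\Big]=\mathbb E\Big[\sum_{j<R\wedge r}p_i^{t+j}\,\Big|\,\mathcal F^t\Big]\ge\delta\big(\mathbb E[R\wedge r\mid\mathcal F^t]-2(P-1)\big).
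$$
Let $r\to\infty$. ∎

**Proof of Proposition 2.** Let $\pi_t=\mathbb P(i\in\mathcal A^t)$. Then $\pi_0=1$ and $1-\pi_t=\pi_{t-1}/2$. So $\pi_t\ge1/2$ for all $t$, and $1-\pi_t\ge1/4$ for $t\ge1$.

If $i\in\mathcal A^t$, then $h_i^t$ equals $x^t$ plus fresh centered noise. Otherwise $h_i^t=x^{t-1}+\sigma$. Thus $\mathbb Eh_i^0=x^0$, and $\mathbb Eh_i^t\ge\sigma/4-\mathbb E|x^t|-\mathbb E|x^{t-1}|$ for $t\ge1$.

Put $r=\frac1T\sum_{t<T}\mathbb E|x^t|$. Summing (3) gives, for $1\le t<T$,
$$\mathbb Ex^t\le-\sigma-\gamma\big((t-1)\sigma/4-2Tr\big).$$
Suppose $r<\sigma/32$. For $t\ge T/2$ we have $t-1\ge T/4$, so $\mathbb Ex^t\le-\sigma$. There are at least $T/3$ such rounds, which forces $r\ge\sigma/3$, a contradiction. Hence $\|x\|_{\rm av}^2\ge r^2\ge\sigma^2/1024$, and $\nabla F(x)=x$. ∎

**Proof of Lemma 5.** Let $x^{(r)}$ be the local SGD iterates, and let $y^{(r)}$ be the exact gradient descent iterates from the same point $x$. Put
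$$D_1=\max_{r\le s}\|x^{(r)}-y^{(r)}\|_{L^2},\qquad D_2=\max_{r\le s}\|x^{(r)}-x\|_{L^2}.$$
A sum of at most $s$ gradient noises has $L^2$ norm at most $\sigma\sqrt s$. Both differences vanish at $r=0$. Unrolling the iterations and using smoothness therefore gives
$$D_1\le\eta_l\sigma\sqrt s+\alpha D_1,\qquad D_2\le\eta_l\big(s\|\nabla F_i(x)\|+\sigma\sqrt s\big)+\alpha D_2.$$
Since $y^{(s)}$ is deterministic, the variance of $\hat g_i(x)$ is at most $D_1^2/(\eta_ls)^2$. Since $g_i(x)=\frac1s\sum_{r<s}\mathbb E\nabla F_i(x^{(r)})$, the bias is at most $(s-1)LD_2/s$. Both claims follow from $\alpha\le1/2$. ∎

**Proof of Lemma 6.** On the event $\{R_i^t>j\}\in\mathcal F^{t+j}$ we have $R_i^{t+j}=R_i^t-j$. Thus
$$\tfrac12R_i^t(R_i^t+1)=\sum_{j\ge0}\mathbb 1_{\{R_i^t>j\}}R_i^{t+j}.$$
Applying Assumption 1 twice gives $\mathbb E[(R_i^t)^2\mid\mathcal F^t]\le2H^2$.

Cut time after each round in which $i$ is available. On a resulting segment of length $D$, the value $f^t$ is constant, $a_i^t$ runs through $1,\dots,D$, and $R_i^t$ runs through $D,\dots,1$. The client is available only in the last round of the segment.

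A segment completed before $T$ contributes $Df$ to the first sum, which proves the first bound. It contributes $D^2f\le2\sum_tR_i^tf^t$ to the second sum. On any initial part of a segment, $\sum_t(a_i^t)^2f^t\le\sum_t(R_i^t)^2f^t$. Sum over segments and condition the term of round $t$ on $\mathcal F^t$ to obtain the other two bounds. ∎

## B. Information Mixing (Lemma 3 and Corollary 4)

**Proof of Lemma 3.** Let $D=\|Y^0\|_\circ^2-\|Y^q\|_\circ^2$. By (5), $D=\sum_{t<q}\|Y^t-Y^{t+1}\|_k^2$. We first prove
$$
\|y_0^t-y_0^0\|^2\le\frac{4M}{k^2}D\qquad(0\le t\le q). \tag{11}
$$
Both sides add over coordinates, and $D$ is nondecreasing in $q$. So we may take $d=1$ and $t=q$.

Define the potential $U_Y(u)=\sum_{i=0}^mw_i|u-y_i|$ for $u\in\mathbb R$. The triangle inequality gives $U_{W^tY}\le U_Y$ pointwise. All entries stay in some interval $[-R,R]$, and $\int_{-R}^R|u-y|\,du=R^2+y^2$ for $|y|\le R$. Hence, by (5),
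$$
\int_{-R}^R\big(U_{Y^0}-U_{Y^q}\big)\,du=D. \tag{12}
$$

Let $I$ be the interval between $y_0^0$ and $y_0^q$, and fix $u\in I$. By continuity, some array $\tilde Y$ on a line segment from $Y^t$ to $Y^{t+1}$ has $\tilde y_0=u$. Convexity of $Y\mapsto U_Y$ gives $U_{\tilde Y}\le U_{Y^t}$. Since $W^t\tilde Y=Y^{t+1}$, we also have $U_{Y^{t+1}}\le U_{\tilde Y}$. Therefore $U_{Y^q}\le U_{\tilde Y}\le U_{Y^0}$ everywhere.

For $h\ge0$ we have the identity
$$\tfrac12\big(|u+h-y|+|u-h-y|\big)=|u-y|+(h-|u-y|)_+.$$
Apply it to $\tilde Y$, whose server entry sits at $u$, and then to $Y^0$:
$$
\begin{aligned}
U_{Y^q}(u)+kh&\le U_{\tilde Y}(u)+kh\le\tfrac12\big(U_{\tilde Y}(u+h)+U_{\tilde Y}(u-h)\big)\\
&\le\tfrac12\big(U_{Y^0}(u+h)+U_{Y^0}(u-h)\big)=U_{Y^0}(u)+\sum_{i=0}^mw_i\big(h-|u-y_i^0|\big)_+.
\end{aligned}
$$
The two ends of this chain do not involve $\tilde Y$. Integrate them over $u\in I$. Each tent function has integral $h^2$ over $\mathbb R$, and the integrand in (12) is nonnegative. So $kh|I|\le D+Mh^2$. The choice $h=k|I|/(2M)$ gives (11).

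Now let $t_i$ be the first round in which $i\in S$ is available. Then $y_i^{t_i}=y_i^0$ and $y_i^{t_i+1}=y_0^{t_i+1}$, so
$$y_i^0-y_0^0=\big(y_i^{t_i}-y_i^{t_i+1}\big)+\big(y_0^{t_i+1}-y_0^0\big).$$
The squared norms of the first brackets sum to at most $D$. By Minkowski's inequality and (11),
$$
\Big(\sum_{i\in S}\|y_i^0-y_0^0\|^2\Big)^{1/2}\le\frac{k+2\sqrt{mM}}k\sqrt D\le\frac{2M}k\sqrt D,
$$
where we used $2\sqrt{mM}\le m+M$. ∎

**Proof of Corollary 4.** By independence and the AM–GM inequality, a client misses a whole window with probability at most $(1-\delta)^P$. Take expectations in Lemma 3 and use $Q(Y)\ge\|Y\|_\circ^2$ to get the lower bound.

Suppose that in each round all clients are available with probability $\delta$, and none otherwise. Then the gap is exactly $1-(1-\delta)^P$.

For the last claim, let clients $1,\dots,m$ appear one at a time in this order, once per window. Start from $y_0=-k$ and $y_i=i$. By induction, the server entry equals $i-k$ after it meets client $i$. Each meeting moves the server by $1$ and the client by $k$, so $D=mk(k+1)\le2mk^2$. On the other hand,
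$$
\|Y\|_\circ^2=\frac{m(m^2-1)}{12}+\frac{km}M\Big(k+\frac{m+1}2\Big)^2\ge\frac{m(m^2-1+3kM)}{12}\ge\frac{mM^2}{12}.
$$
Hence $1-\rho_k\le24/\kappa$. ∎

## C. Consensus Error (Proposition 7)

Future mixing operators may depend on present noise, so we cannot unroll (6) and treat the noise terms as orthogonal. We track the total loss of $\|\cdot\|_\circ^2$ instead. Let $B=\lfloor2H\rfloor$.

**Lemma 12.** Suppose that Assumption 1 holds. Let $Y^0=0$ and $Y^{t+1}=W^tY^t+\Xi^t$, where $\Xi^t$ is square integrable, $\mathcal F^{t+1}$-measurable, and zero for $t\ge T$.

1. If $\mathbb E[\Xi^t\mid\mathcal G^t]=0$ for all $t$, then $\sum_{t<T}\mathbb EQ(Y^t)\le32\kappa B\sum_{t<T}\mathbb E\|\Xi^t\|_\circ^2$.
2. Suppose that $\sum_I\mathbb E\big(\sum_{t\in I}\|\Xi^t\|_\circ\big)^2\le\Lambda^2$ for every partition of $\{0,\dots,T-1\}$ into intervals $I$ of length at most $B$. Then $\sum_{t<T}\mathbb EQ(Y^t)\le(33\kappa)^2B\Lambda^2$.

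**Proof.** Fix $o\in\{0,\dots,B-1\}$. Consider the block $[0,o)$ and the blocks $[t,t+B)$ with $t\equiv o\pmod B$ and $0\le t<T$.

For a block $I$, let $Y_I$ be the value of $Y$ at its start. Let $\tilde Y$ follow the same recursion on $I$, starting from zero. Write $D_I(Y)=\sum_{t\in I}\|Y^t-W^tY^t\|_k^2$.

By Markov's inequality, each client appears in a block of length $B$ with conditional probability at least $1-H/(B+1)\ge1/2$, given the history at its start. The difference $Y-\tilde Y$ starts at $Y_I$ and evolves without inputs. Lemma 3 holds on every sample path, so
$$
\mathbb EQ(Y_I)\le8\kappa\,\mathbb ED_I(Y-\tilde Y)\le16\kappa\big(\mathbb ED_I(Y)+\mathbb ED_I(\tilde Y)\big). \tag{13}
$$
For the initial block this is trivial, as $Y_I=0$.

Put $J^t(Y)=\|W^tY^t+\Xi^t\|_\circ^2-\|W^tY^t\|_\circ^2$. Telescoping (5) from the zero initial values gives
$$
\sum_ID_I(Y)\le\sum_I\sum_{t\in I}J^t(Y),\qquad D_I(\tilde Y)\le\sum_{t\in I}J^t(\tilde Y).
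$$

In case 1, $W^tY^t$ and $W^t\tilde Y^t$ are $\mathcal G^t$-measurable. Hence $\mathbb EJ^t(Y)=\mathbb EJ^t(\tilde Y)=\mathbb E\|\Xi^t\|_\circ^2$, and (13) gives $\sum_I\mathbb EQ(Y_I)\le32\kappa\sum_t\mathbb E\|\Xi^t\|_\circ^2$.

In case 2, let $S_I=\sum_{t\in I}\|\Xi^t\|_\circ$. For $t\in I$,
$$J^t(Y)\le2\|Y^t\|_\circ\|\Xi^t\|_\circ+\|\Xi^t\|_\circ^2,\qquad\|Y^t\|_\circ\le\|Y_I\|_\circ+\sum_{t'\in I,\,t'<t}\|\Xi^{t'}\|_\circ.$$
Therefore $\sum_{t\in I}J^t(Y)\le2\|Y_I\|_\circ S_I+S_I^2$, and likewise $\sum_{t\in I}J^t(\tilde Y)\le S_I^2$.

Put $\Gamma^2=\sum_I\mathbb EQ(Y_I)$. By (13), Cauchy–Schwarz and $\|Y_I\|_\circ^2\le Q(Y_I)$, we get $\Gamma^2\le32\kappa(\Gamma\Lambda+\Lambda^2)$. Hence $\Gamma\le(32\kappa+1)\Lambda\le33\kappa\Lambda$.

In both cases, sum over the $B$ values of $o$. ∎

**Proof of Proposition 7.** If an array $Y$ is supported on $\mathcal A^t$, direct computation gives
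$$
\|W^tY\|_\circ^2=\Big(\frac1{k+|\mathcal A^t|}-\frac1M\Big)\Big\|\sum_iy_i\Big\|^2\le\frac m{kM}\Big\|\sum_iy_i\Big\|^2. \tag{14}
$$
By (6), for $t\le T$ the array $Z^t$ is the sum of the constant array $X^0$ and two sequences of the form in Lemma 12. We bound these in turn, writing $\mathsf G=\|g_i\|_{\rm av}$.

*Noise.* The first sequence has inputs $\Xi^t=-\eta W^t\mathbf n^t$. By (14), $\|\Xi^t\|_\circ^2\le\gamma^2m\sqrt\kappa\,\|\nu^t\|^2$. Case 1 and (7) give
$$\frac1{mT}\sum_{t<T}\mathbb EQ(Y^t)\le512\,\kappa^{3/2}\gamma^2H^2\frac{\sigma^2}{ms}\le\Big(\frac{23\gamma\kappa H\sigma}{\sqrt{ms}}\Big)^2.$$

*Drift.* The second sequence has inputs $\Xi^t=-\gamma W^t(\mathbf g^t+\frac km\mathbf u^t)$. By (14),
$$\|\Xi^t\|_\circ\le\gamma\|\mathbf g^t\|_k+\frac\gamma{\sqrt m}\sum_i\|u_i^t\|.$$
Fix a partition as in case 2. Cauchy–Schwarz gives $\sum_I\mathbb E(\sum_{t\in I}\|\mathbf g^t\|_k)^2\le2HmT\mathsf G^2$.

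Within an interval $I$, the multipliers $a_i^t$ at all appearances of client $i$ after the first sum to at most $B$. Separate the first appearance and apply Cauchy–Schwarz to the rest:
$$
\Big(\frac1{\sqrt m}\sum_i\sum_{t\in I}\|u_i^t\|\Big)^2\le\sum_i\Big(\sum_{t\in I}\|u_i^t\|\Big)^2\le2\sum_i\sum_{t\in I}\mathbb 1_{\{i\in\mathcal A^t\}}\big((a_i^t)^2+Ba_i^t\big)\|g_i^t\|^2.
$$
By Lemma 6 with $f^t=\|g_i^t\|^2$, the expected sum of the right side over $I$ is at most $8HmT\mathsf G^2$. So case 2 applies with $\Lambda=3\gamma\mathsf G\sqrt{2HmT}$, and
$$\frac1{mT}\sum_{t<T}\mathbb EQ(Y^t)\le(198\,\gamma\kappa H\mathsf G)^2.$$

*Combining the parts.* Lemma 6 gives $\|e_i\|_{\rm av}\le\sqrt2H\mathsf G$. The seminorm $\sqrt Q$ vanishes on constant arrays, and $X^t=Z^t+\gamma\mathbf e^t$. Hence
$$\|x_i-x\|_{\rm av}\le\gamma\kappa H\Big((198+\sqrt2)\mathsf G+\frac{23\sigma}{\sqrt{ms}}\Big).$$
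The same bound holds for $\|x_i-\bar x\|_{\rm av}$, because $\|X\|_\circ^2\le Q(X)$. It holds for $\|x-\bar x\|_{\rm av}$, because $\bar x^t-x^t=\frac1M\sum_i(x_i^t-x^t)$. Finally, $\|\bar x-z\|_{\rm av}\le\sqrt2\gamma H\mathsf G$ and $198+2\sqrt2<201$. ∎

## D. Convergence Error and Rates (Theorem 8, Corollaries 9 and 10)

**Proof of Theorem 8.** Put $\epsilon=804\theta+4\alpha$. Condition (8) implies $\epsilon\le1/3$, and so $\alpha\le1/2$, $402\theta\le1/2$ and $\gamma L\le1$. Define
$$
\mathsf S=\|\nabla F(z)\|_{\rm av},\quad\mathsf R=\|\nabla F_i(z)\|_{\rm av},\quad\mathsf N=\|\nu\|_{\rm av},\quad\mathsf E=2L\mathsf C+2\alpha\Big(\mathsf R+\frac\sigma{\sqrt s}\Big).
$$
Lemma 5, smoothness and Proposition 7 give
$$\|g_i-\nabla F_i(z)\|_{\rm av}\le L\mathsf C+2\alpha\big(\mathsf R+L\mathsf C+\sigma/\sqrt s\big)\le\mathsf E.$$
In particular, $\|v-\nabla F(z)\|_{\rm av}\le\mathsf E$ and $\|g_i\|_{\rm av}\le\mathsf R+\mathsf E$.

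*Descent.* The vectors $z^t$ and $v^t$ are $\mathcal F^t$-measurable, and $\mathbb E[\nu^t\mid\mathcal F^t]=0$. By (6), smoothness and $\gamma L\le1$,
$$
\mathbb EF(z^{t+1})\le\mathbb EF(z^t)-\frac\gamma2\mathbb E\|\nabla F(z^t)\|^2+\frac\gamma2\mathbb E\|v^t-\nabla F(z^t)\|^2+\frac{L\gamma^2}2\mathbb E\|\nu^t\|^2.
$$
Summing over $t<T$ and taking square roots gives
$$
\mathsf S\le\sqrt{2\Delta/(\gamma T)}+\sqrt{\gamma L}\,\mathsf N+\mathsf E. \tag{15}
$$

*Bounding $\mathsf E$.* The definition of $\mathsf C$ gives $2L\mathsf C\le402\theta(\mathsf R+\mathsf E)+46\theta\sigma/\sqrt{ms}$. Since $402\theta\le1/2$,
$$
\mathsf E\le\epsilon\mathsf R+\mathsf E_0,\qquad\mathsf E_0=\frac{92\theta\sigma}{\sqrt{ms}}+\frac{4\alpha\sigma}{\sqrt s}.
$$
By (4), $\mathsf R\le b\mathsf S+\zeta+\lambda\|z-x^0\|_{\rm av}$. The $\nu^t$ are martingale differences, so (6) gives
$$\|z-x^0\|_{\rm av}\le\gamma T(\mathsf S+\mathsf E)+\gamma\sqrt T\,\mathsf N.$$
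By (8) and $\lambda\le2L$, we have $(\epsilon\lambda\gamma\sqrt T)^2=(\epsilon\lambda\gamma T)(\epsilon\lambda\gamma)\le\gamma L/4$. Using (8) once more,
$$\mathsf E\le\tfrac13\mathsf S+\tfrac13\mathsf E+\epsilon\zeta+\tfrac12\sqrt{\gamma L}\,\mathsf N+\mathsf E_0.$$
Thus $\mathsf E\le\frac12\mathsf S+\frac32\big(\epsilon\zeta+\frac12\sqrt{\gamma L}\,\mathsf N+\mathsf E_0\big)$. Together with (15), this yields
$$\mathsf S+\mathsf E\lesssim\sqrt{\Delta/(\gamma T)}+\sqrt{\gamma L}\,\mathsf N+\epsilon\zeta+\mathsf E_0.$$

By Proposition 7 and $2L\mathsf C\le\mathsf E$, each of $\|\nabla F(x)\|_{\rm av}$, $\|\nabla F(\bar x)\|_{\rm av}$ and $L\|x_i-x\|_{\rm av}$ is at most $\mathsf S+\mathsf E$. Squaring and applying (7) proves (9). ∎

**Proof of Corollary 9.** Let $c=1/5000$ and $\bar\zeta^2=\zeta^2+\sigma^2/(ms)$. With the convention $1/0=\infty$, take
$$
\gamma=\min\bigg\{\frac c{b\kappa HL},\ \sqrt{\frac c{\kappa HL\lambda T}},\ \sqrt{\frac{\Delta ms}{HL\sigma^2T}},\ \Big(\frac\Delta{\kappa^2H^2L^2\bar\zeta^2T}\Big)^{1/3}\bigg\}.
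$$
Choose $\eta_l$ so that $\alpha\le\theta/\sqrt m$, and then choose $\eta_g$ to obtain this $\gamma$.

The left side of (8) is at most $808\cdot2c<1/3$. The last term of (9) is at most the third. Substituting $\gamma$ into (9) gives (10).

For $\kappa\le4$, the noise part of the second term of (10) is at most a constant times a weighted geometric mean of the first and third terms, with weights $2/3$ and $1/3$. It can therefore be absorbed. ∎

**Proof of Corollary 10.** The reporting sets depend only on availability, which is independent of the samples. A sample affects neither the server nor any other client before it is reported. We may therefore regard the $ns$ samples behind a report as drawn in the reporting round.

Pooled FedSWE is then Algorithm 1 with $ns$ local steps, run on the reporting sets. Use the filtration generated by past availability sets and reported samples. By Lemma 1, the reporting sets satisfy Assumption 1 with $H=2(P-1)+n/\delta$.

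For $n=\lceil\delta P\rceil$ we have $H\le3P+1/\delta$ and $H/(ns)\le3/(\delta s)$. Apply Corollary 9. ∎

## E. Lower Bound (Theorem 11)

Consider a noiseless quadratic with curvature $\mu\in(0,L]$. Then $\hat g_i(x)=\phi F_i'(x)$, where $\phi=\frac1s\sum_{r<s}(1-\eta_l\mu)^r$. Since $\alpha\le1/2$, we have $\phi\in[1/2,1]$. We construct two instances.

### E.1 Small steps

Let all clients be always available. Take $F_i(x)=\mu x^2/2$, $\mu=\min\{L,1/(2\gamma T)\}$ and $x^0=\sqrt{2\Delta/\mu}$. Then $x^t=(1-\phi\gamma\mu)^tx^0\ge x^0/2$ for $t<T$. Hence
$$
\|\nabla F(x)\|_{\rm av}^2\ge\mu\Delta/2\gtrsim\min\{L\Delta,\ \Delta/(\gamma T)\}. \tag{16}
$$

### E.2 Large steps

*The schedule.* Split the clients into equal groups $0,\dots,n-1$. Visit $j\ge0$ takes place in round $(j+1)h-1$ and involves one group. The groups visit in the periodic order
$$0,1,\dots,n-1,\ n-1,\dots,1,0.$$
No client is available in the other rounds. Each group visits once in every window of $nh$ rounds, so the stated availability conditions hold.

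Let $j^-$ and $j^+$ be the previous and next visits of the group that makes visit $j$. Set $j^-=-1$ for a first visit, and put $l_j=j-j^-\le2n$.

*The objectives.* Let $\omega=\pi/n$, $\omega_j=\omega(j+\frac12)$ and $\mu=\min\{L,1/(\gamma\kappa H)\}$. Clients in group $p$ have the objective $\mu x^2/2-\zeta x\cos\omega_p$. We have
$$\sum_{p<n}\cos\omega_p=0,\qquad\sum_{p<n}\cos^2\omega_p=\frac n2.$$
Thus $F(x)=\mu x^2/2$, and (4) holds with $\beta=\lambda=0$. Start at the minimizer $x^0=0$.

Since $j+j^++1$ is a multiple of $2n$, we have $\omega_{j^+}\equiv-\omega_j\pmod{2\pi}$. In particular, $\cos\omega_j=\cos\omega_p$ whenever group $p$ makes visit $j$.

Let $y_j$ be the server model after visit $j$, with $y_{-1}=0$, and let $K=kn/m\ge1$. Algorithm 1 reads
$$
\phi\eta h\zeta\,l_j\cos\omega_j=K(y_j-y_{j-1})+(y_j-y_{j^-})+\phi\eta h\mu\,l_jy_{j^-}. \tag{17}
$$

*The test sequence.* Let $J=\lfloor T/h\rfloor-1$. From $T\ge9\kappa H$ we get $J\ge16n\kappa$ and $Jh\ge T/2$. Define
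$$
\chi_j=(1-j/J)_+,\qquad\psi_j=\cos\omega_j-\varepsilon\sin\omega_j,\qquad\varepsilon=\begin{cases}\frac K2\sin\omega,&k\le m/4,\\0,&k>m/4.\end{cases}
$$
Then $0\le\varepsilon\le\pi/8<0.4$ and $|\psi_j|\le1.1$. We multiply (17) by $\chi_j\psi_j$ and sum over $j\ge0$.

*The left side.* We have $\psi_j\cos\omega_j\ge\cos^2\omega_j-0.2$. For any $J'$, the values $l_j$ over the visits $j<J'$ of one group telescope to a number in $[J'-2n,J']$. Hence
$$\sum_{j<J'}l_j\psi_j\cos\omega_j\ge(J'-2n)\frac n2-0.2\,nJ'=0.3\,nJ'-n^2.$$
Averaging over $J'=1,\dots,J$ produces the weights $\chi_j$, so
$$\sum_j\chi_jl_j\psi_j\cos\omega_j\ge0.15\,nJ-n^2\ge\frac{nJ}{12}.$$
Since $\phi\ge1/2$ and $nh=H/2$, the summed left side is at least $\eta H\zeta J/48$.

*The right side.* The summed right side equals $\sum_{0\le j<J}c_jy_j$, where
$$
c_j=\chi_jr_j+K(\chi_j-\chi_{j+1})\psi_{j+1}+(\chi_j-\chi_{j^+})\psi_{j^+}+\phi\eta h\mu\,l_{j^+}\chi_{j^+}\psi_{j^+}
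$$
and $r_j=K(\psi_j-\psi_{j+1})+\psi_j-\psi_{j^+}$. Note that $\psi_j-\psi_{j^+}=-2\varepsilon\sin\omega_j$. Put $\varrho=k^2/(mM)=M/(m\kappa)$.

If $k>m/4$, then $|r_j|\le K\omega=\pi k/m\le5\pi\varrho$.

If $k\le m/4$, the choice of $\varepsilon$ cancels the first-order terms and leaves
$$r_j=K(1-\cos\omega)\cos\omega_j+K\varepsilon(\sin\omega_{j+1}-\sin\omega_j).$$
Since $K\ge1$, this gives $|r_j|\le K^2\omega^2=(\pi k/m)^2\le\frac54\pi^2\varrho$. In both cases $|r_j|\le16\varrho$.

The two middle terms of $c_j$ total at most $1.1(K+2n)/J\le2.2\varrho/16$ in absolute value. The last term is at most $1.1\,\eta H\mu\le1.1\varrho$. Therefore $|c_j|\le18\varrho$.

*Conclusion.* Comparing the two sides and using $\eta/\varrho=\gamma\kappa$ gives
$$\frac1J\sum_{j<J}|y_j|\ge\frac{\gamma\kappa H\zeta}{864}.$$
The server holds each $y_j$ with $j<J$ for $h$ rounds before time $T$. By Jensen's inequality,
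$$
\|\nabla F(x)\|_{\rm av}^2\ge\frac{\mu^2}2\Big(\frac{\gamma\kappa H\zeta}{864}\Big)^2\gtrsim\min\{1,\theta^2\}\,\zeta^2. \tag{18}
$$

Finally,
$$\max\Big\{\frac\Delta{\gamma T},\ \theta^2\zeta^2\Big\}\ge\Big(\frac\Delta{\gamma T}\Big)^{2/3}(\theta^2\zeta^2)^{1/3}=\Big(\frac{\kappa HL\Delta\zeta}T\Big)^{2/3}.$$
So one of (16) and (18) gives the claimed bound. ∎
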